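# Near-Minimum-Cost Routing Tables for Data Networks in Almost Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the optimal routing problem on a directed network with $n$ nodes and any number of origin–destination pairs can be solved to relative accuracy $\varepsilon$ in $O(n^{\omega+\delta}(p\Lambda/\varepsilon)^{C})$ arithmetic operations, for every fixed $\delta>0$. Here $\omega<2.372$ is the matrix multiplication exponent and $C$ depends only on $\delta$. The link costs are convex, their derivatives have elasticity at most $p$, and $\Lambda\ge\log_2 n$ bounds the logarithms of the data. Nothing is assumed about the diameter or the number of paths sharing a link. A deterministic algorithm finds the link flows and an implicit routing. A randomized second stage produces explicit loop-free routing tables for all destinations within the same bound. Previously published bounds are at least cubic for dense networks, even for minimum-cost multicommodity flow with linear costs.**

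***Index Terms*—Algorithm complexity, matrix multiplication, minimum-cost multicommodity flow, routing.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| OD | Origin–destination. |
| $n,\ m$ | Numbers of nodes and links in the input. |
| $N$ | Number of nodes in a subproblem. |
| $D^*$ | Optimal cost. |
| $\lvert r\rvert$ | Sum of the entries of a demand matrix $r$. |
| $\mathrm{vol}(x)$ | $\sum_a c_ax_a$, for arc capacities $c_a$. |
| $B$ | Branching factor of the recursion. |
| $M(N)$ | Time allowed for a product of $N\times N$ matrices. |

## I. INTRODUCTION

Optimal routing spreads the traffic of a data network over paths so as to minimize a convex function of the link flows [2]. This paper asks how the work of finding a near-optimal routing grows with the network.

Tsai, Antonio, and Huang [1] studied this question for the gradient projection method. For fixed relative accuracy they obtained the bound $O(n^5h_{\min})$, where $h_{\min}$ is the diameter. It is the product of $O(n^2h_{\min})$ iterations and an $O(n^3)$ all-pairs shortest path computation.

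Approximation schemes for multicommodity flow have since lowered the exponent to three. Building on the method of Garg and Könemann [3], Mądry [4] solved the minimum-cost concurrent flow problem with $k$ OD pairs in time about $(m+k)n/\varepsilon^2$. Chen, Graur, and Sidford [5] treat $k$ commodities in time $m^{1+o(1)}k/\varepsilon$, where the traffic to one destination may count as one commodity; see also [6]. On dense networks with traffic between all pairs, these bounds are cubic. So is any method that scans the links once per destination, and a flow for each destination may even take $n^3$ numbers to write down.

We prove that optimal routing can be solved in almost the time of one matrix multiplication. For the delay cost and bounded data of [1], and fixed $\varepsilon$, the time is $O(n^{\omega+\delta})$ for every $\delta>0$, whatever the diameter. It is known that $\omega<2.372$ [7], and a recent preprint reports $\omega\le 9/4$ [8].

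Two features of the result deserve mention. First, it concerns costs. The algorithm must preserve path lengths to within $1+\varepsilon$ while it controls congestion, so it cannot freely divert traffic through well-connected parts of the network. Second, the solution is explicit. Theorem 1 gives the link flows, and Theorem 2 gives the forwarding table of every node for every destination.

The algorithm divides the network into about $B$ overlapping parts of size about $n/B$ and coordinates them with about $B$ calls to each. Because $\omega\ge2$, these $B^2$ calls are affordable. The division fails when many nodes are close to one another. We then stretch the network artificially, and show that traffic hurt by the stretching can be handled by a few single-commodity problems.

Several ingredients come from earlier work.

- Lemma 2 combines the growing budgets and blocking argument of Awerbuch, Khandekar, and Rao [9] with blocking flows built from path counts [10], [11].
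- The ball growing in Lemma 3 follows the path covers of Haeupler, Jiang, and Saranurak [12], who also credit independent work of Li.
- Recursing on small clusters and using centers for large ones follows their treatment of distances [13]. Related orderings give single-commodity flows in $n^{2+o(1)}$ time [14], [15].
- Lemma 4 is a form of length-constrained expander decomposition [16], [17].
- The outer iteration is a variant of flow deviation [18]. Section V uses witness isolation [19] and randomized flow rounding [20].

Section II defines the problem and the basic subroutine. Section III gives the computation model and the first theorem, which is proved in Section IV. Section V constructs the tables, and Section VI concludes. Lemma 1 is proved in the Appendix.

## II. OPTIMAL ROUTING PROBLEM AND THE ROUTER PRIMITIVE

Let $G$ be a simple directed graph. Each OD pair $(s,t)$, $s\ne t$, has a demand $r(s,t)>0$ and is joined by a path. A *routing* assigns to each OD pair a probability distribution on walks from $s$ to $t$. If $F_e$ is the resulting flow on link $e$, the cost is
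$$D(F)=\sum_e D_e(F_e).$$
The functions $D_e$ are increasing, so the minimum $D^*$ is attained on simple paths.

A *routing table* consists of a nonnegative link flow $f^t$ for each destination $t$, with net outflow $r(s,t)$ at every $s\neq t$. A node forwards traffic for $t$ in proportion to $f^t$. The table is *loop-free* if each $f^t$ has acyclic support. Its *size* is its number of nonzero entries.

Until Section V, routings are stored implicitly. A *bundle* is a square matrix indexed by a list of nodes, repetitions allowed. Its $(u,v)$ entry is a finite nonnegative combination of walks from $u$ to $v$. The *mass* of an entry is the sum of its coefficients. A *program* starts from bundles whose entries are single arcs, empty walks, or zero, and applies two kinds of operations:

1. Form a bundle in which each entry is a nonnegative combination of at most two earlier entries with the same endpoints.
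2. Multiply two bundles, where walks multiply by concatenation.

For order $N$, these operations *cost* $N^2$ and $M(N)$, respectively. The *depth* of a program is the length of its longest chain of dependent operations.

Running the program on numbers gives all masses. Given demands on the final entries, one backward pass (reverse-mode differentiation) gives the flow through every entry and every arc. Both passes take time proportional to the cost. The running time of an algorithm will always include the cost of the program it returns.

We work with auxiliary networks whose arcs have capacities $c_a>0$. Let $\mathcal P$ be a family of walks in such a network. A *router for $\mathcal P$*, of *stretch* $\alpha$ and *congestion* $\kappa\ge1$, receives positive arc lengths $\lambda$, a bound $d>0$, and a demand matrix $r$. It returns lengths $\ell\ge\lambda$, a set of *served* pairs, and a program for a bundle with mass one on each served pair and zero elsewhere. These must satisfy the following conditions.

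**(R1)** $\mathrm{vol}(\ell-\lambda)\le d|r|$.

**(R2)** Every pair with positive demand that is joined by a walk of $\mathcal P$ of $\ell$-length at most $d$ is served.

**(R3)** Every walk in the bundle has $\lambda$-length at most $\alpha d$, and the arc flows under $r$ are at most $\kappa c$.

Thus a router either serves a pair or, at limited expense, makes its walks too long. The walks it uses need not belong to $\mathcal P$. A pair $(s,s)$ is served by the empty walk.

## III. COMPUTATION MODEL AND COMPLEXITY RESULT

Each $D_e$ is convex and differentiable on $[0,\infty)$, with $D_e(0)=0$. For given $p\ge1$ and $\Lambda\ge\log_2n$, we assume:

**(A1)** $D_e'(tf)\le t^pD_e'(f)$ for all $f>0$ and $t\ge1$.

**(A2)** All demands and all values $D_e'(1)$ lie in $[2^{-\Lambda},2^\Lambda]$.

For twice differentiable costs, (A1) says that the elasticity $fD_e''(f)/D_e'(f)$ is at most $p$. Integrating (A1) gives
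$$fD_e'(f)\le(p+1)D_e(f),\qquad D_e(tf)\le t^{p+1}D_e(f)\quad(t\ge1). \tag{1}$$

The cost in [1] is the M/M/1 function, continued quadratically above utilization $\rho_{\max}$. It satisfies (A1) with $p=\max\{1,2\rho_{\max}/(1-\rho_{\max})\}$. Polynomials with nonnegative coefficients also satisfy (A1), which covers the usual objectives of traffic assignment.

Time counts arithmetic operations, comparisons, and evaluations of $D_e$ and $D_e'$. Fix $\delta>0$, which we may take to be at most $1/2$, and put
$$\beta=\delta/34,\qquad B=\max\{64,\lceil n^\beta\rceil\},\qquad M(N)=N^{\omega+\beta},\qquad \eta=c_0\varepsilon/p^2,$$
where $c_0>0$ is sufficiently small in terms of $\delta$. Constants may depend on $\delta$. The notation $\tilde O$ hides a factor $(p\Lambda/\varepsilon)^{C}$, with $C$ depending only on $\delta$.

All our routers have congestion $\tilde O(1)$, and all our networks have $\tilde O(1)$ arcs between any two nodes. Calling a router on $r/K$ divides the bound in (R1) by $K$ and multiplies the congestion under $r$ by $K$. It therefore suffices to prove (R1) up to a factor $\tilde O(1)$, and we may strengthen it by such a factor when we use it.

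*Remark:* Every capacity, length, bound, and positive demand given to a router lies between $2^{-\tilde O(1)}$ and $2^{\tilde O(1)}$. We check this for the outermost calls in the proof of Theorem 1. It passes to nested calls because (R1) bounds the lengths, the other data are given by explicit formulas that preserve such a range, and the nesting depth is constant.

We use three known results.

**(F1)** [21] On a graph with $m$ arcs, with integral demands and capacities at most $U$ and integral costs at most $C$ in absolute value, an exact minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log U\log C$.

**(F2)** [22] For positive lengths in the above range and $1/\xi=\tilde O(1)$, upper estimates of all distances in an $N$-node directed graph, correct to a factor $1+\xi$, can be found deterministically in time $\tilde O(M(N))$.

**(F3)** [23] Dynamic trees support linking, cutting, rerooting, and taking minima or adding a constant along a path, in $O(\log n)$ amortized time. They remove the directed cycles from a flow with $I$ nonzero entries in time $O(I\log n)$.

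**Lemma 1:** In a network with $N$ nodes:

(a) The family of single arcs has a router of stretch $1$ and time $\tilde O(N^2)$.

(b) For any node $o$, the walks ending at $o$ have a router of stretch $1+\eta$ and time $\tilde O(M(N))$. So do the walks starting at $o$.

Our first complexity result is the following.

**Theorem 1:** Assume (A1) and (A2), and let $0<\varepsilon\le1$. For every fixed $\delta>0$, a deterministic algorithm computes a routing, given as a program, and its link flows $F$, with $D(F)\le(1+\varepsilon)D^*$, in time $\tilde O(n^{\omega+\delta})$.

## IV. PROOF OF THE COMPLEXITY FOR THE LINK FLOWS

Lemmas 2–5 construct a router for all walks, and Lemma 6 applies it to linear costs. The essential point of Lemma 2 is that the number of calls is linear in $H$.

**Lemma 2:** Suppose that $\mathcal P_1,\dots,\mathcal P_k$ have routers of stretch $\alpha\le2$ and times $T_1,\dots,T_k$, and that $\log(kH)=\tilde O(1)$. Then the concatenations of at most $H$ walks from these families have a router of stretch $(1+2\eta)\alpha$ and time
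$$\tilde O\Big(H\sum_iT_i+kH^4M(N)\Big).$$

*Proof:* Put $y_0=d/\lceil H/\eta\rceil$. The *prices* are the numbers $y_0\lceil(1+\eta)^j\rceil$, $j\ge0$, not exceeding $(1+2\eta)d$. There are $\tilde O(1)$ prices, and for every $x\in(0,d]$ one of them lies in $[x,(1+\eta)x+y_0]$.

A *virtual arc* $g=(i,u,v,y)$ consists of a family index, two distinct endpoints, and a price. A *chain* is a walk of at most $H$ virtual arcs with total price at most $(1+2\eta)d$.

*Orders.* We maintain lengths $\ell$, initially $\lambda$. To *order* given amounts on virtual arcs, we call router $i$ once for each price $y$, using the current lengths, the bound $y$, and the amounts as demands. If the call returns lengths $\ell'$ and has arc flows $f$, we set
$$\ell_a\leftarrow\ell_a'+\ell_a\,\frac{f_a}{\kappa c_a},$$
where $\kappa$ bounds the congestion of the given routers.

By (R1) and (R3), this raises the volume by at most $3y$ times the amount ordered. It also multiplies $\ell_a$ by at least $2^{f_a/(\kappa c_a)}$. An arc is used only while $\ell_a\le\alpha y\le4d$. Hence all orders together put flow at most
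$$\kappa c_a\big(1+\log_2(4d/\lambda_a)\big)=\tilde O(c_a) \tag{2}$$
on any arc $a$ that is used.

*Rounds.* The *limit* $b_g$ of a virtual arc is the sum of its served orders, and the limit of a pair $(s,t)$ is $r(s,t)$. We place amounts on chains. The *usage* of a virtual arc is the amount passing through it, counted with multiplicity. The usage of a pair is the amount on its chains.

A virtual arc or pair is *open* if its usage is below its limit, and *closed* otherwise. A chain is open if its pair and all its virtual arcs are open. A virtual arc becomes *dead* when one of its orders is not served.

First order $b_0=|r|/(\text{number of virtual arcs})$ on every virtual arc. Then repeat the following round.

1. For $j=0,1,\dots$, add $2^j\theta$ simultaneously to every open chain, until no chain is open.
2. Order $3b_g$ on every closed virtual arc that is not dead.

Here $\theta=2^{-\tilde O(H)}|r|$ is so small that the addition for $j=0$ raises no usage by more than the least positive limit. Step 1 ends by the time $2^j\theta\ge|r|$, so it makes $\tilde O(H)$ additions.

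Within Step 1 the set of open chains shrinks. Each increment of a usage is therefore at most twice the preceding one, and a usage stays below three times its limit whenever that limit is positive. A served order in Step 2 quadruples the limit. Thus every virtual arc that is not dead is open at the start of each round.

The usage of a virtual arc is at most $3H|r|$. It is therefore reordered at most $m_0=\lceil1+\log_4(3H|r|/b_0)\rceil=\tilde O(1)$ times. We perform $Hm_0+1$ rounds and serve the closed pairs of positive demand.

*Condition (R2).* Suppose that a pair is joined by a concatenation whose final length is at most $d$. Discard the pieces with equal endpoints, and round the final length of each other piece up to a price. The total price is at most $(1+\eta)d+Hy_0$, so we obtain a chain.

Lengths only increase, so (R2) for the given routers shows that no virtual arc of this chain ever dies. If the pair stayed open, each round would close and reorder one of these at most $H$ virtual arcs. This cannot happen $Hm_0+1$ times.

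*Condition (R1).* The reorders on a virtual arc grow geometrically, so its orders total at most $b_0$ plus four times its usage. The sum of price times usage over all virtual arcs is at most $2d\cdot3|r|$. The volume therefore rises by $O(d|r|)$.

*Condition (R3).* Realize a virtual arc by the weighted average of its served orders, and a served pair by the weighted average of its chains. Each walk has $\lambda$-length at most $\alpha(1+2\eta)d$. The flow through $g$ is at most $3b_g$, so the arc flows are at most three times (2).

*Time.* For one addition in Step 1, let $\mathbf A_y$ be the bundle that sums the open virtual arcs of price $y$. Starting from the identity $\mathbf S_{0,0}$, form
$$\mathbf S_{h,z}=\sum_y\mathbf S_{h-1,z-y}\,\mathbf A_y$$
for $h\le H$ and all multiples $z$ of $y_0$ up to $(1+2\eta)d$. The masses count chains. A backward pass from the open pairs gives the increments of the usages of the virtual arcs. This takes $\tilde O(H^2)$ products for each of the $\tilde O(H^2)$ additions, and the same bundles give the output program. Each given router is called $\tilde O(H)$ times. **Q.E.D.**

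For Lemmas 3 and 4, let $N>B$. Assume that every network with at most $8N/B$ nodes has a router for all walks, of time $T$ and stretch $\alpha$, where $(1+2\eta)\alpha\le2$.

The *round-trip distance* of $u$ and $v$ is $\mathrm{dist}(u,v)+\mathrm{dist}(v,u)$. Fix $\rho>0$. Lengths $\mu$ are *spread* if every round-trip ball of radius $\rho$ has at most $N/B$ nodes.

**Lemma 3:** If $\mu$ is spread and $L=\tilde O(\rho)$, then the walks of $\mu$-length at most $L$ have a router of stretch $(1+2\eta)\alpha$ and time $\tilde O(B^2T+B^5M(N))$.

*Proof:* Put $a=1/\log_2N$ and $\sigma=a^2\rho/12$. Call a walk *short* if its $\mu$-length is at most $\sigma$. By (F2), compute upper estimates $\hat d$ of the $\mu$-distances, correct to a factor $1+\sigma/\rho$.

We recursively assign a list of subsets to a node set $S$. If $|S|\le4N/B$, the list is $(S)$. Otherwise choose $v\in S$. The sets
$$\{u\in S:\hat d(v,u)\le\rho/2\},\qquad\{u\in S:\hat d(u,v)\le\rho/2\}$$
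share at most $N/B<|S|/4$ nodes, so one of them has at most $5|S|/8$ nodes.

Suppose it is the first, and let $S_j=\{u\in S:\hat d(v,u)\le2j\sigma\}$. There is a $j\ge0$ with
$$2(j+1)\sigma\le\rho/2,\qquad |S_{j+1}|\le(8/5)^a|S_j|,$$
since otherwise these sets would grow beyond $N$ nodes. A short walk within $S$ that visits $S_j$ stays in $S_{j+1}$ from then on. We take the list for $S\setminus S_j$, followed by the list for $S_{j+1}$. If the second set is the small one, we reverse the distances and the order of the two lists.

By induction, every short walk in $S$ consists of subwalks within sets of the list, taken in list order and joined by single arcs. The total size of the list is at most $|S|^{1+a}$, because
$$(|S|-|S_j|)\,|S|^a+|S_{j+1}|\,(5|S|/8)^a\le|S|^{1+a}.$$
For the whole node set, the total size is at most $2N$, and the list is found from $\hat d$ in time $\tilde O(N^2)$.

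Merge consecutive sets, ending a group as soon as its sizes total at least $4N/B$. This gives at most $B$ groups of at most $8N/B$ nodes each. A short walk is a concatenation of at most $2B$ pieces, each a single arc or a walk within a group.

A walk of $\mu$-length at most $L$ splits into at most $L/\sigma+1$ short walks separated by single arcs. Apply Lemma 2, with $H=\tilde O(B)$, to Lemma 1(a) and the routers of the groups. **Q.E.D.**

Any lengths become spread if we add a sufficiently large vector $x$. The next lemma halves the volume of $x$. In exchange, it retains the old $x$ on arcs leaving a few clusters, each of which can exchange large amounts of flow over short walks.

**Lemma 4:** Let $\lambda',x>0$, and suppose that $\mu=\lambda'+x$ is spread. Put $J=\lceil\log_2N\rceil+2$ and
$$\nu(u)=\frac1\rho\Big(\sum_{a\text{ leaving }u}c_ax_a+\frac{\mathrm{vol}(x)}N\Big).$$
In time $\tilde O(B^2T+B^5M(N))$ we can find a vector $x'\ge x/4$ and a node set $Q$ with the following properties.

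(a) $\mathrm{vol}(x')\le\mathrm{vol}(x)/2$. If $y$ equals $x$ on arcs with tail in $Q$, and is zero elsewhere, then $\lambda'+y+x'$ is spread.

(b) $Q$ is partitioned into at most $JB$ clusters, each with a probability distribution $\pi$ on the nodes. For every $u$ in a cluster and every node $v$, the amount $\nu(u)\pi(v)$ is routed from $u$ to $v$ and from $v$ to $u$. The walks have $\lambda'$-length at most $16J\rho$, and the arc flows total $\tilde O(c)$.

*Proof:* Put $R_i=8\rho(J-i)$ and $\ell^0=\lambda'+x/4$. We construct $\ell^0\le\ell^1\le\dots\le\ell^J$. Let $\mathrm{rt}_i$ be the round-trip distance under $\ell^i$. By (F2), compute symmetric upper estimates $\widehat{\mathrm{rt}}_i$, zero on the diagonal, whose error is at most $\rho$ whenever $\mathrm{rt}_i\le R_0$. Define
$$\Gamma_i(u)=\{v:\widehat{\mathrm{rt}}_i(u,v)\le R_i\},\qquad w_i(u)=\sum_{v\in\Gamma_i(u)}\nu(v).$$

For $i<J$, form the symmetric demand matrix
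$$r_i(u,v)=\nu(u)\nu(v)\Big(\frac1{w_i(u)}+\frac1{w_i(v)}\Big)\quad\text{for }v\in\Gamma_i(u),$$
with zero elsewhere. Its total is $2\sum_u\nu(u)=4\,\mathrm{vol}(x)/\rho$. Call the router of Lemma 3, for $L=4R_0$, on $(\ell^i,R_0,r_i)$, and let $\ell^{i+1}$ be the lengths returned. Strengthen (R1) by the factor $128J^2$, so that the volume rises by at most $\mathrm{vol}(x)/(4J)$.

Since $\ell^{i+1}\ge\mu/4$, every pair with positive demand and $\ell^{i+1}$-distance at most $R_0$ is served. Set $x'=\ell^J-\lambda'$. Then $\mathrm{vol}(x')\le\mathrm{vol}(x)/2$. Let $Q$ consist of the nodes $u$ for which more than $N/B$ nodes $v$ satisfy $\widehat{\mathrm{rt}}_J(u,v)\le3\rho$.

To finish (a), suppose that the round-trip ball $S$ of radius $\rho$ about some $v$, under $\ell^J+y$, has more than $N/B$ nodes. Any two of them have $\mathrm{rt}_J\le2\rho$, so $S\subseteq Q$. Each node of $S$ lies on a closed walk through $v$ of $(\ell^J+y)$-length at most $\rho$. All nodes of that walk belong to $S$, so $y=x$ along it, and its $\mu$-length is also at most $\rho$. This contradicts the assumption that $\mu$ is spread.

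For (b), note that
$$w_0(u)\le\sum_v\nu(v)\le2N\nu(u)\le2Nw_J(u).$$
Hence we may assign to each $u$ an index $i<J$ with $w_i(u)\le2w_{i+1}(u)$.

Cluster the nodes of $Q$ with index $i$ as follows. Choose a remaining node $o$ with the largest value of $w_{i+1}$. Form a cluster from all remaining $u$ with $\widehat{\mathrm{rt}}_J(o,u)\le7\rho$, and repeat. Distinct centers have $\mathrm{rt}_J>6\rho$, so their balls of radius $3\rho$ are disjoint. There are thus fewer than $B$ centers for each $i$.

For the cluster of $o$, let $\pi(v)=\nu(v)/w_{i+1}(o)$ on $\Gamma_{i+1}(o)$. If $u$ is in the cluster and $\pi(v)>0$, then
$$\mathrm{rt}_i(u,v)\le\mathrm{rt}_{i+1}(u,v)\le7\rho+R_{i+1}=R_i-\rho.$$
So $v\in\Gamma_i(u)$, and call $i$ served both $(u,v)$ and $(v,u)$, on walks of length at most $2R_0=16J\rho$. Finally, $w_i(u)\le2w_{i+1}(o)$ gives $\nu(u)\pi(v)\le2r_i(u,v)$. The required arc flows are therefore at most four times those of the $J$ calls. **Q.E.D.**

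**Lemma 5:** Every network with at most $n$ nodes has a router for all walks, of stretch $1+O(\eta)$ and time $\tilde O(B^8M(n))$. Its program has depth $\tilde O(B^5)$.

*Proof:* If $N\le B$, apply Lemma 2 to single arcs with $H=N$. This suffices because every walk contains a simple path, and it takes time $\tilde O(B^8)$.

Let $N>B$, and let the input be $(\lambda,d,r)$. Put $\rho=\eta d/(16J)$ and $x^0=2\rho$ on every arc. Then $\lambda+x^0$ is spread, since its balls are single nodes.

For $t=1,2,\dots$, apply Lemma 4 with $\lambda'=\lambda+y^1+\dots+y^{t-1}$ and $x=x^{t-1}$. Denote the results by $x^t,y^t,\nu^t,Q^t$. After $\tau=\tilde O(1)$ steps, $\mathrm{vol}(x^\tau)\le d|r|$. With $y=\sum_ty^t$, the lengths
$$\mu=\lambda+y+x^\tau$$
are spread. We now make two calls and serve every pair served by either.

*First call.* Add one new node, a *hub*, for each of the $\tilde O(B)$ clusters. Join each $u\in Q^t$ to the hub of its cluster by an arc in each direction, of capacity $\nu^t(u)$ and length $\eta d$. Lemma 1(b) and Lemma 2, with $H=2$, give a router for the walks that visit a hub. Call it with demand $r$ and bound $(1+3\eta)d$.

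Let $\ell^+$ be the resulting lengths, and let $\zeta^t(u)$ be the total increase on the two arcs just attached to $u\in Q^t$. For an original arc $a$ with tail $u$, put
$$z_a=\frac1{\eta d}\sum_{t:\,u\in Q^t}y_a^t\,\zeta^t(u).$$
By the definition of $\nu^t$ and (R1),
$$\mathrm{vol}(z)\le\frac{\rho}{\eta d}\sum_{t}\sum_{u\in Q^t}\nu^t(u)\zeta^t(u)=O(d|r|).$$

*Second call.* In the original network, take the router of Lemma 3 for $\mu$ and $L=2d$. Call it on $(\ell^++x^\tau+z,\ d,\ r)$ and return its lengths $\ell$. The total increase in volume is $O(d|r|)$, which gives (R1).

For (R2), let $P$ be a walk of $\ell$-length at most $d$ joining a pair with positive demand. If $y(P)\le d$, then $\mu(P)\le2d$, and the second call serves the pair.

Otherwise $z(P)\le d<y(P)$. By the definition of $z$, some node $u$ of $P$ then lies in some $Q^t$ with $\zeta^t(u)<\eta d$. Insert into $P$ a detour from $u$ to that hub and back. The resulting walk has $\ell^+$-length at most $(1+3\eta)d$, so the first call serves the pair.

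For (R3), we must remove the hubs. Replace every passage $u\to o\to u'$ through a hub $o$ by the walks $u\to v\to u'$ of Lemma 4(b), where $v$ has the distribution $\pi$ of the cluster. Each of the two walks has length at most $16J\rho=\eta d$, so no length increases. The hub arcs at $u$ carry $\tilde O(\nu^t(u))$, so the replacement adds flow $\tilde O(c)$.

In the program, replace the index $o$ by indices $(o,v)$, each standing for the node $v$. The arc $u\to o$ becomes the entries $\pi(v)\cdot(u\to v)$, and the arc $o\to u'$ becomes the entries $v\to u'$. This substitution respects both program operations. It multiplies the orders of the bundles of the first call by $\tilde O(B)$, so that call costs $\tilde O(B^4M(N))$ in all.

The recursion has depth $O(1/\beta)$. The first call has stretch $1+O(\eta)$, and the second has $1+2\eta$ times the stretch of the next level. The overall stretch is therefore $1+O(\eta)$, and the congestion is $\tilde O(1)$. The time satisfies
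$$T(N)\le\tilde O(B^2)\,T(8N/B)+\tilde O(B^5M(N)).$$
Since $\omega\ge2$, we have $B^2M(8N/B)=O(M(N))$. There are $\tilde O(n^2)$ base calls. Hence $T(n)=\tilde O(B^8M(n))$. Each call adds $\tilde O(B^5)$ operations on top of the programs of the next level, which bounds the depth. **Q.E.D.**

**Lemma 6:** Suppose that the demands can be routed with arc flows $f^*\le c$, and put $Z=\sum_a\lambda_af_a^*$. With $\tilde O(1)$ calls to Lemma 5, we can route all demands with arc flows $f\le\tilde O(c)$ and $\sum_a\lambda_af_a\le(1+O(\eta))Z$.

*Proof:* For $d=(1+\eta)^j\min_a\lambda_a$, $j=0,1,\dots$, call the router on the pairs not yet served. Carry the lengths $\ell$ from each call to the next, and strengthen (R1) by the factor $\eta^{-2}$.

After any call, let $d_{st}$ be the last bound tried for $(s,t)$, and let $S=\sum r(s,t)d_{st}$. Summing geometric series gives $\mathrm{vol}(\ell-\lambda)\le2\eta S$. By (R2) for the preceding bound, or by the choice of the first bound, $\mathrm{dist}_\ell(s,t)\ge d_{st}/(1+\eta)$. Therefore
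$$\frac S{1+\eta}\le\sum_a\ell_af_a^*\le Z+2\eta S,$$
and $S\le Z/(1-3\eta)$. This bounds $d$ as long as any pair is unserved, so the process ends after $\tilde O(1)$ calls. By (R3), the routing has cost at most $(1+O(\eta))S$. **Q.E.D.**

*Proof of Theorem 1:* Let $F^*$ be the link flows of an optimal routing on simple paths, so that $F_e^*\le|r|$. We maintain a routing and a positive vector $F$ that dominates its link flows. Lemma 6, with unit lengths and capacities $|r|$, gives an initial routing for which we may take $F_e=2n|r|$.

In one iteration, replace link $e$ by parallel arcs $j=0,1,\dots$, ending with the first $j$ for which $2^jF_e\ge|r|$. Give arc $j$
$$\text{capacity }2^jF_e\qquad\text{and length }D_e'\big((1+\eta^22^j)F_e\big).$$
Apply Lemma 6. Let $\hat F$ be the resulting link flows, and let $\kappa=\tilde O(1)$ be the congestion bound. Put
$$\gamma=\eta^3/(2\kappa),\qquad F^+=(1-\gamma)F+\gamma\hat F,$$
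and mix the routings in the same proportions.

The arcs of link $e$ with $2^{j+1}\kappa F_e\le\eta\hat F_e$ carry at most $\eta\hat F_e$ together. Every other arc has $\eta^22^jF_e>\gamma\hat F_e$, and hence length at least $D_e'(F_e^+)$. The linear cost of the routing from Lemma 6 is thus at least
$$(1-\eta)\sum_eD_e'(F_e^+)\hat F_e. \tag{3}$$

For comparison, place all of $F_e^*$ on the first arc that can hold it. Its length is $D_e'(Y)$ for some $Y\le(1+\eta^2)F_e+2\eta^2F_e^*$. Define
$$\Phi_e=D_e(F_e^*)-D_e(F_e)+F_eD_e'(F_e).$$
By convexity, $\Phi_e\ge F_e^*D_e'(F_e)$ and $\Phi_e\ge D_e(F_e^*)$. There are two cases.

- If $F_e^*\le F_e/\eta$, then $Y\le(1+3\eta)F_e$, and (A1) gives $F_e^*D_e'(Y)\le(1+3\eta)^p\Phi_e$.
- Otherwise $Y\le2\eta F_e^*$, and $(1-2\eta)F_e^*D_e'(Y)\le(F_e^*-Y)D_e'(Y)\le D_e(F_e^*)\le\Phi_e$.

Write $E=\sum_eF_eD_e'(F_e)$. Lemma 6 and (3) now give
$$\sum_eD_e'(F_e^+)\hat F_e\le(1+O(p\eta))\,(D^*-D(F)+E).$$
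We also have $D^*\le D(F)$, $E\le(p+1)D(F)$ by (1), and $D_e'(F_e^+)\ge(1-p\gamma)D_e'(F_e)$ by (A1). By convexity and the choice of $\eta$,
$$D(F^+)-D(F)\le\gamma\sum_eD_e'(F_e^+)(\hat F_e-F_e)\le\gamma\Big(D^*-D(F)+\frac\varepsilon4D(F)\Big). \tag{4}$$

While $D(F)>(1+\varepsilon)D^*$, each iteration therefore multiplies $D(F)$ by at most $1-\gamma\varepsilon/4$. By (A1) and (A2), the initial ratio $D(F)/D^*$ is $2^{O(p\Lambda)}$. We perform $O(p\Lambda/(\gamma\varepsilon))=\tilde O(1)$ iterations and return the routing with the least $D(F)$, together with its actual link flows.

During these iterations, each $F_e$ falls by at most a factor $1-\gamma$ per step, so $F_e\ge2^{-O(p\Lambda/\varepsilon)}$. Inequality (4) keeps $D(F)$, and hence $F$, below $2^{O(p\Lambda)}$. Neither bound depends on $\kappa$. They give the range claimed in Section III and the bound $\tilde O(1)$ on the number of parallel arcs.

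The time is $\tilde O(B^8M(n))$, which is $\tilde O(n^{\omega+\delta})$, and the program has depth $\tilde O(B^5)$. **Q.E.D.**

## V. COMPLEXITY OF EXPLICIT ROUTING TABLES

Evaluating the program once per destination would cost an extra factor $n$. Instead, we thin every matrix product in it, and then expand the program from the top while keeping the flows sparse.

Let $T$ be the cost of the program. "With high probability" means with failure probability at most $(nT)^{-c}$, for a constant $c$ as large as we wish. A *line* of a three-dimensional array is obtained by fixing two indices.

**Lemma 7:** Let $X,Y,Z$ be nonnegative matrices of order $N\le T$, and put $x_{uwv}=X_{uw}Y_{wv}Z_{uv}$. Let $0<\xi<1$, and let $K$ be a sufficiently large constant times $\xi^{-2}\log(nT)$. In time $\tilde O(KM(N))$ we can, with high probability, list the nonzero entries of an array $\tilde x\ge0$ that vanishes wherever $x$ does and has every line sum within a factor $1\pm\xi$ of that of $x$.

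*Proof:* Three matrix products give all line sums. For a triple $\tau$ with $x_\tau>0$, let $s_\tau$ be the least of the three line sums through it. Let $q_\tau$ be the largest power of two not exceeding
$$\max\{1,\ \min\{N,\ s_\tau/(Kx_\tau)\}\}.$$

For each power of two $q\le N$, choose independent uniformly random maps $h_1,h_2,h_3$ from the indices to $\mathbb Z_q$. *Keep* $\tau=(u,w,v)$ if $h_1(u)+h_2(w)+h_3(v)=0$ for $q=q_\tau$. Set $\tilde x_\tau=q_\tau x_\tau$ on kept triples and zero elsewhere.

Along a fixed line, triples are kept independently, with probabilities $1/q_\tau$. Every term with $q_\tau>1$ is at most $1/K$ times the line sum. The Chernoff bound gives the claim about line sums.

It remains to find the kept triples with $q_\tau=q$. With high probability, every fiber of the three maps has $\tilde O(N/q)$ elements. If $2q>N$, we enumerate the $\tilde O(N^2)$ solutions of the equation.

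Otherwise $x_\tau>s_\tau/(2Kq)$. The three directions are symmetric, so suppose that $s_\tau$ is attained on the line $(u,\cdot,v)$. Then
$$X_{uw}Y_{wv}>\theta:=(XY)_{uv}/(2Kq).$$
For an index set $S$, consider the sums
$$\sum_{w'\in S:\ h_2(w')=-h_1(u)-h_3(v)}X_{uw'}Y_{w'v}. \tag{5}$$
For all $(u,v)$ together, they require $q^2$ products of order $\tilde O(N/q)$, and hence time $\tilde O(M(N))$. Repeat the computation for each binary digit, restricted to the indices $w'$ in which that digit is one. This identifies any index whose term exceeds half of (5).

Truncate at $\theta$ the terms with $w'\ne w$. Over the whole fiber in (5), their expected total is at most $(XY)_{uv}/q=2K\theta$. With high probability, their total is at most $4K\theta$.

Now put each index into $S$ independently with probability $1/(8K)$. By Markov's inequality, with probability at least $1/(16K)$ we have $w\in S$ while the other truncated terms in (5) total less than $\theta$. In that event none of them was truncated, and $w$ is identified. Thus $\tilde O(K)$ trials find every kept triple with high probability. Each candidate is checked directly. **Q.E.D.**

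**Lemma 8:** Consider $n$ nonnegative flows, with $I$ nonzero entries in all, on a multigraph with $n$ nodes and $S$ arcs. Let $F_g$ be their total on arc $g$, and let $0<\xi\le1$ and $K\ge1$. In time $O(I\log(nI))$ we can modify them, preserving the net outflow of each flow at each node, so that the following holds with probability at least $1-Se^{-\xi^2K/3}$: each total is at most $(1+\xi)F_g$, and there are at most $2KS+n^2$ nonzero entries.

*Proof:* Call an entry on arc $g$ *loose* if it is not a multiple of $F_g/K$, and confine it to the interval between the two neighboring multiples.

Treat the flows independently. While the loose entries of a flow contain a cycle, ignoring orientations, push flow around it in one of the two directions, as far as the intervals allow. Choose the direction at random so that the expected change is zero. Each push leaves at least one fewer loose entry. Inserting the entries one at a time into a dynamic forest (F3) gives the time bound, as in [20].

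At the end, each flow has fewer than $n$ loose entries. On arc $g$, in units of $F_g/K$, the excesses over the lower endpoints are independent variables in $[0,1]$. Their means are unchanged and total at most $K$. By the Chernoff bound, their sum exceeds its mean by more than $\xi K$ with probability at most $e^{-\xi^2K/3}$. Otherwise the total on $g$ is at most $(1+\xi)F_g$, and at most $2K$ entries on $g$ are nonzero and not loose. **Q.E.D.**

**Theorem 2:** Assume (A1) and (A2), and let $0<\varepsilon\le1$. For every fixed $\delta>0$, a randomized algorithm runs in time $\tilde O(n^{\omega+\delta})$ and, with probability at least $1-1/n$, outputs a loop-free routing table of cost at most $(1+\varepsilon)D^*$ and size
$$O(n^2+mp^2\varepsilon^{-2}\log n).$$

*Proof:* Apply Theorem 1 with accuracy $\varepsilon/3$. Its program has cost $T=\tilde O(B^8M(n))$ and depth $\Delta=\tilde O(B^5)$. Let $\xi$ be a small constant times $\varepsilon/(p\Delta)$, and take $K=\tilde O(\Delta^2)$ as in Lemma 7.

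A *segment* is an entry of positive mass in a bundle of the program, normalized to mass one. Unless it is a link or an empty walk, a segment is a mixture of *rules*. A rule is one earlier segment or the concatenation of two. A backward pass gives the flow $\varphi_g$ through every segment $g$.

Consider a product of bundles with mass matrices $X$ and $Y$. The flow on its rule $(u,w,v)$ is $X_{uw}Y_{wv}Z_{uv}$, where $Z_{uv}=\varphi_{uv}/(XY)_{uv}$, or zero if the mass is zero. Apply Lemma 7 to every product, and let each of its segments choose among the kept rules in proportion to $\tilde x$. Every segment with positive flow retains a rule.

If the segments of a product carry at most $t$ times their former flows, they pass at most $t(1+\xi)/(1-\xi)$ times the former amounts to the segments of each factor. By induction from the top, link flows grow by a factor of at most $((1+\xi)/(1-\xi))^\Delta$. The thinned program has $S=\tilde O(KT)$ segments and rules, all listed explicitly.

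Regard the segments as arcs of a multigraph on the $n$ nodes. For each destination $t$, start with the flow that puts $r(s,t)$ on the final segment for $(s,t)$. Process the bundles in decreasing order of depth, one level at a time.

For a segment on the current level with total flow $F_g$, partition $[0,F_g]$ in two ways: according to the amounts of the destinations, and according to the probabilities of the rules. Each piece of the common refinement belongs to one destination and one rule. Move that amount of the destination's flow from $g$ to each segment of the rule.

This preserves every net outflow, and it changes the totals exactly as the thinned program prescribes. It turns $I$ nonzero entries into at most $2(I+S)$. After each level, discard flow on segments with equal endpoints and apply Lemma 8. The number of entries then stays $O(KS+n^2)$, and the totals grow by a further factor of at most $1+\xi$ per level.

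After the last level only links remain. Their flows are at most $1+O(\xi\Delta)$ times those of Theorem 1. Apply Lemma 8 once more, on $G$, with accuracy a small constant times $\varepsilon/p$ and $K=O(p^2\varepsilon^{-2}\log n)$. This gives the stated size. Remove directed cycles by (F3), which only lowers flows. By (1), the cost has grown by a factor of at most $1+\varepsilon/3$.

The failure probabilities total at most $1/n$. The time is
$$\tilde O(\Delta K^2T)=\tilde O(B^{33}M(n))=\tilde O(n^{\omega+\delta}).$$
**Q.E.D.**

The result also covers linear costs with hard capacities.

**Corollary 1:** Suppose that the demands can be routed within link capacities $C_e$ at total cost at most $b$, where link $e$ costs $a_e$ per unit. Let the demands and the numbers $C_e,a_e,b$ lie in $[2^{-\Lambda},2^\Lambda]$, and let $0<\varepsilon\le1$. For every fixed $\delta>0$, in time $n^{\omega+\delta}(\Lambda/\varepsilon)^{O(1)}$ and with probability at least $1-1/n$, we can find a loop-free table with link flows at most $(1+\varepsilon)C_e$ and cost at most $(1+\varepsilon)^2b$.

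*Proof:* Take $p=\lceil2\varepsilon^{-1}\ln(4m/\varepsilon)\rceil$ and
$$D_e(f)=\frac{a_ef}b+\frac\varepsilon m\Big(\frac f{C_e}\Big)^{p+1}.$$
Then (A1) holds, (A2) holds with $O(p\Lambda)$ in place of $\Lambda$, and $D^*\le1+\varepsilon$. Theorem 2 gives $D(F)\le(1+\varepsilon)^2$. This bounds the linear cost, and it implies $(F_e/C_e)^{p+1}\le4m/\varepsilon\le(1+\varepsilon)^{p+1}$. **Q.E.D.**

## VI. CONCLUSION

For convex link costs of bounded elasticity, polynomially bounded data, and fixed accuracy, near-optimal routing tables can be computed in time $O(n^{\omega+\delta})$. This is the same exponent as that of one approximate all-pairs shortest path computation (F2). The diameter and the number of paths sharing a link, which govern the bounds of [1], do not enter.

A smaller exponent would have a consequence outside routing. Given two Boolean $N\times N$ matrices, form the corresponding three-layer network with link costs $f$. Between every node of the first layer and every node of the last, add a unit demand and a direct link of cost $5N^2f$. The optimum is $2N^2$ if the Boolean product has no zero entry, and at least $5N^2$ otherwise. Any algorithm with $\varepsilon\le1$ therefore decides whether the product has a zero entry.

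The result is asymptotic, and we report no numerical experiments. The algorithm is centralized, and the exponent of $p\Lambda/\varepsilon$ grows as $\delta$ decreases. On networks with fewer than $n^{\omega-1}$ links, it does not improve on bounds of order $mn$.

We have counted arithmetic operations and have not analyzed rounding errors. The nonzero entries of the matrices we multiply have logarithms bounded in absolute value by $\tilde O(B^{O(1)})$, so the saving does not come from packing data into numbers of enormous magnitude. Whether a distributed method of the gradient projection type can approach this complexity remains open.

## APPENDIX

*Proof of Lemma 1:* (a) For a pair $(s,t)$ with positive demand, consider the arcs from $s$ to $t$ of length at most $d$. If their capacities total at least $r(s,t)$, serve the pair on them in proportion to capacity. Otherwise add $d$ to each of their lengths, which raises the volume by at most $d\,r(s,t)$.

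(b) By reversing the arcs, it suffices to treat walks ending at $o$. Ignore arcs longer than $d$. Put $y_0=d/\lceil N/\eta\rceil$, round the lengths up to multiples $\bar\lambda$ of $y_0$, and let $d'=d+Ny_0\le(1+\eta)d$. Round the capacities and the demands $r(\cdot,o)$ up to multiples of the least positive number among them. This at most doubles each of them.

Give every node $v\ne o$ a *rejection arc* to $o$, of length $d'$ and capacity greater than the total rounded demand. By (F1), find a minimum-cost flow $f$ that sends the rounded demands $\bar r$ to $o$.

Let $\psi(v)\le d'$ be the distance from $v$ to $o$ in the residual network, which has no negative cycle. These distances can be read from a second minimum-cost flow, which sends one unit from every node to $o$ over the residual arcs with capacities $N$. Every path to $o$ in its support is a shortest path.

For an arc $a=(u,v)$, put $z_a=\max\{0,\psi(u)-\psi(v)-\bar\lambda_a\}$, and return $\ell=\lambda+z$. If $z_a>0$, then $a$ is saturated. If $f_a>0$, then $\psi(u)-\psi(v)=\bar\lambda_a+z_a>0$. Hence
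$$\mathrm{vol}(z)\le\sum_{a=(u,v)}f_a\big(\psi(u)-\psi(v)\big)=\sum_s\bar r(s,o)\psi(s)\le2d'|r|.$$

Serve the pairs $(s,o)$ with positive demand and $\psi(s)<d'$. If $\psi(s)=d'$, every simple path from $s$ to $o$ has $(\bar\lambda+z)$-length at least $d'$. Its $\ell$-length therefore exceeds $d$, which proves (R2).

From a served node, choose outgoing arcs at random in proportion to $f$. The potential $\psi$ strictly decreases. A rejection arc carries flow only from a node with $\psi=d'$, so the walk avoids such arcs. It reaches $o$ in fewer than $N$ steps and has length less than $d'$. The resulting arc flows are at most $f\le2c$.

To obtain a program, take the bundle of one random step on the nodes reachable in this way, with the empty walk at $o$, and square it $\lceil\log_2N\rceil$ times. To keep the numbers in range, delete entries of mass below $1/(8N^2)$ at the start and after each squaring. A squaring at most doubles the largest loss of mass in a row, and a deletion adds at most $1/(8N)$ to it. At least half of each row thus survives, and normalizing the served entries at most doubles the arc flows. **Q.E.D.**

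## REFERENCES

[1] W. K. Tsai, J. K. Antonio, and G. M. Huang, "Complexity of gradient projection method for optimal routing in data networks," *IEEE/ACM Trans. Networking*, vol. 7, 1999.

[2] D. P. Bertsekas and R. G. Gallager, *Data Networks*. Prentice-Hall, 1987.

[3] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. Comput.*, vol. 37, 2007.

[4] A. Mądry, "Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms," in *Proc. STOC*, 2010.

[5] L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs," arXiv:2503.24373.

[6] V. Kolmogorov, "Multiplicative weights for mixed block constraints and maximum multicommodity flow," arXiv:2611.01920.

[7] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," in *Proc. SODA*, 2025.

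[8] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, 2026.

[9] B. Awerbuch, R. Khandekar, and S. Rao, "Distributed algorithms for multicommodity flow problems via approximate steepest descent framework," in *Proc. SODA*, 2007.

[10] E. Cohen, "Approximate max-flow on small depth networks," *SIAM J. Comput.*, vol. 24, 1995.

[11] B. Haeupler, D. E. Hershkowitz, and T. Saranurak, "Maximum length-constrained flows and disjoint paths: Distributed, deterministic, and fast," in *Proc. STOC*, 2023.

[12] B. Haeupler, Y. Jiang, and T. Saranurak, "Deterministic negative-weight shortest paths in nearly linear time via path covers," arXiv:2511.08551.

[13] B. Haeupler, Y. Jiang, and T. Saranurak, "DAG projections: Reducing distance and flow problems to DAGs," arXiv:2604.04752.

[14] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu, "Maximum flow by augmenting paths in $n^{2+o(1)}$ time," in *Proc. FOCS*, 2024.

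[15] B. Haeupler, Y. Jiang, and T. Saranurak, "Combinatorial minimum cost flow in almost-linear time on dense graphs," arXiv:2610.32556.

[16] B. Haeupler, H. Räcke, and M. Ghaffari, "Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality," in *Proc. STOC*, 2022.

[17] B. Haeupler, Y. Long, T. Saranurak, and S. Wang, "Length-constrained directed expander decomposition and length-constrained vertex-capacitated flow shortcuts," arXiv:2503.23217.

[18] L. Fratta, M. Gerla, and L. Kleinrock, "The flow deviation method: An approach to store-and-forward communication network design," *Networks*, vol. 3, 1973.

[19] R. Seidel, "On the all-pairs-shortest-path problem in unweighted undirected graphs," *J. Comput. Syst. Sci.*, vol. 51, 1995.

[20] D. Kang and J. Payor, "Flow rounding," arXiv:1507.08139.

[21] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," in *Proc. FOCS*, 2023, Theorem 1.1.

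[22] U. Zwick, "All pairs shortest paths using bridging sets and rectangular matrix multiplication," *J. ACM*, vol. 49, 2002.

[23] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.
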